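# Nearly Exact Neuron Bounds for the Sound Verification of Deployed Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A verifier is practically sound if its claims hold for every floating-point execution of a network, whichever expression trees the deployment selects. Szász, Bánhelyi and Jelasity recently obtained such verifiers by widening each inner product with Higham's backward error bound. For a neuron with $n$ inputs, this costs on the order of $n$ units in the last place (ulps) of the largest partial sum, even if no execution comes close to the bound. *We show that this slack can be reduced to a constant, in time nearly linear in $n$.* For every neuron and input box, we compute sound interval and linear bounds that an actual execution reaches once a single summand of 24 ulps is added to the neuron. Unless the largest total of the positive products is close to a power of two, the interval and rounding error bounds are also within 24 ulps of the best possible ones. Some exception is necessary: we prove that approximating the largest result of a sum within $n/3$ ulps is NP-hard. The bounds allow any fan-in, cover underflow, and apply to interval propagation, symbolic propagation and backsubstitution.

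## 1 Introduction

Neural network verification aims to prove that a network behaves correctly over a set of inputs. A deployed network computes in floating-point, where the value of a sum depends on its expression tree. A backdoor can exploit this dependence and still pass a verifier that models real arithmetic [2].

Szász et al. [1] repair this with the following result (their Propositions 1–3). Let $\mu$ be the machine epsilon, let $n\mu<1$, and put $\Delta=n\mu/(1-n\mu)$. If each product in a neuron is multiplied by $[1-\Delta,1+\Delta]$, then interval and symbolic propagation cover every expression tree and rounding method. They do not claim that the result is tight, and their examples show a large overestimate.

Here, we keep their deployment model and prove soundness together with tightness on every instance. The main obstacle is that the largest result is an optimum over exponentially many trees, and it depends on the low-order bits of every product. We show that positive and negative terms can be separated exactly. What remains is a problem of packing terms into binades, and its linear relaxation loses only a constant number of ulps.

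Our contributions are the following.

- We compute practically sound interval and linear bounds for a neuron that are optimal up to one extra summand of 24 ulps, for any fan-in and precision (Theorem 1).
- We prove that without such slack, even an accuracy of $n/3$ ulps is NP-hard to reach (Theorem 2). For upward rounding, this confirms the hypothesis of [2] that finding the maximizing expression tree is NP-hard.
- We carry the bounds over to deep linear and ReLU networks. This includes backsubstitution, which [1] leaves for future work.

## 2 Related Work

Zombori et al. [3] and Jia and Rinard [4] attacked verifiers through numerical error, and [2] identified the unknown expression tree as a source of unsoundness. The closest work to ours is [1]. Murray [5] gives an order-independent Lipschitz certifier. Both build on the classical inner product analysis [6].

That analysis has been sharpened many times. Jeannerod and Rump [7] removed its higher-order terms for rounding to nearest. Lange and Rump [8, 9] treated other roundings and obtained sharp constants. Mascarenhas [10] used linear programming to identify worst-case data. Recent bounds that need no condition like $n\mu<1$ appear in [5, 11], so dropping this condition is not new in itself.

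Where these estimates are sharp, they are sharp for the worst data. They depend on $n$ and on the sum of absolute values, and any such estimate is off by $\Omega(n)$ ulps on some inputs. Indeed, take precision $p$ and an odd $n<2^{p-1}$. The sums $2^p+1+\dots+1$ and $(2^p-n+1)+2+\dots+2$, with $n$ terms each, have the same total. The first can err by $n-1$, while the second is always exact. We know of no earlier efficient bound that is tight to a constant number of ulps for the given data.

Kao and Wang [12] proved that choosing a tree to *minimize* an error estimate is NP-hard. Our hardness result concerns the *largest computed value*.

We borrow several tools. Our rounding procedure follows Beck and Fiala [13], and the idea of sacrificing a constant number of items per bin comes from Shmoys and Tardos [14]. Representing each rounding error by its own variable is standard in affine arithmetic [15].

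## 3 Background: Floating-Point, Executions, Linear Bounds

**Floating-point.** Fix a precision $p\ge2$ and a power of two $\eta$, the smallest positive number. The *floats* are the numbers $m2^e\eta$ with integers $|m|\le2^p$ and $e\ge0$. Let $\mu=2^{1-p}$, and let RU and RD denote rounding up and down to a float. Put

$$q_k=2^k\eta,\qquad T_0=0,\qquad T_k=2^{p-1}q_k\quad(k\ge1).$$

The *level* $\mathrm{lev}(s)$ of a real $s$ is the $k$ with $T_k\le|s|<T_{k+1}$. We write $\lceil s\rceil_k$ and $\lfloor s\rfloor_k$ for rounding up and down to a multiple of $q_k$, and $s^+=\max(s,0)$. On level $k$, RU and RD coincide with $\lceil\cdot\rceil_k$ and $\lfloor\cdot\rfloor_k$. Floats of magnitude at least $T_k$ are multiples of $q_k$. Multiples of $q_k$ of magnitude at most $T_{k+1}$ are floats.

**Executions.** A neuron computes $\theta^\top x$ for $x$ in a real box $D=\prod_{i=1}^n[l_i,u_i]$. A bias is a constant input. An *execution* forms the $n$ products and adds them along any binary tree. An operation with exact result $s$ may return any value in $[\mathrm{RD}(s),\mathrm{RU}(s)]$. As in [1], this allows any rounding method, and higher precision in any operation.

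Let $U(\theta,x)$ be the largest result. By monotonicity, it is attained by rounding every operation up.

**The unit of accuracy.** Fix $g=q_\kappa$ such that all intermediate and final results of all executions on $D$ have magnitude below $2^pg=T_{\kappa+1}$. This is our ulp. With $S=\sum_i\mathrm{RU}(\max_{x_i}|\theta_ix_i|)$, it suffices that $2^pg>(1+\mu)^nS$. When $n\mu<1$ we can therefore take $g\le\max(\eta,3\mu S)$. For comparison, the widening of [1] reaches about $n\mu S$.

**Linear bounds.** For a slope vector $c$, let

$$E(\theta,c)=\sup_{x\in D}\big(U(\theta,x)-c^\top x\big).$$

Then $c^\top x+E(\theta,c)$ is the best practically sound upper bound with slope $c$. The choice $c=0$ gives the best interval endpoint, and $c=\theta$ gives the largest rounding error. Lower bounds follow by negating $\theta$ and $c$. We write $E^\beta(\theta,c)$ for the same quantity when the neuron has one more constant summand $\beta$.

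## 4 Nearly Exact Verification in Deployment

**Assumptions.** Networks are acyclic and consist of inner products and ReLUs. Each neuron is evaluated by an execution on the computed values of its inputs. We call $c$ *admissible* if, for every $i$, either $c_i\in\{0,\theta_i\}$ or the input has constant sign ($l_i\ge0$ or $u_i\le0$). Thus every slope is admissible after a ReLU layer. For running times, $\eta$, $2^pg$ and the entries of $\theta,c,l,u$ are $B$-bit fixed-point numbers. The verifier itself uses exact arithmetic.

All proofs are in the appendices.

### 4.1 Bounding Inner Products

For a multiset $X$ of nonnegative floats, let $\mathrm{up}(X)$ be its largest sum over all trees under RU, and $\mathrm{down}(X)$ its smallest sum under RD. Both are 0 if $X$ is empty. Mixing signs inside a tree never helps to make the result positive.

**Proposition 1.** *Let $X$ and $Y$ be multisets of nonnegative floats. Some tree on the terms $X\cup(-Y)$ has a positive value under RU if and only if $\mathrm{up}(X)>\mathrm{down}(Y)$.*

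This lets us replace trees by assignments of terms to levels. If a term $t$ is added while the running sum stays on level $k$, it contributes $\lceil t\rceil_k$. High levels give more error, but they have limited room. Given $x$ and levels $k_i$, define

$$v_i=\lceil \mathrm{RU}(\theta_ix_i)\rceil_{k_i},\qquad M_{\tau,k}=\sum_{i:\,k_i\ge k}(\tau v_i)^+\quad(\tau=\pm1).\tag{1}$$

Note that $0\le v_i-\theta_ix_i<g$ whenever $k_i\le\kappa$. For a sign $\sigma$ and a top level $K$, the room is described by

$$T_k+M_{\tau,k}\le M_{\sigma,0}+d+g\quad(\tau=\pm1,\ 1\le k\le K),\qquad d\ge0,\qquad d=0\text{ if }\sigma=1.\tag{2}$$

**Proposition 2.** *For every $x\in D$ there are $\sigma$, $d$ and levels $k_i\le K\le\kappa$ that satisfy (2) and $U(\theta,x)\le\sum_iv_i-d+2g$.*

**The algorithm.** First, fix each input with $c_i=0$ at an endpoint that maximizes $\theta_ix_i$. By monotonicity, this changes neither $E$ nor $E^\beta$.

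Next, we list the *options* of each term $i$. Split $[l_i,u_i]$ into pieces on which $\theta_ix_i$ has a fixed sign and a fixed level $j$. For each piece and each $k\le\kappa$, the value $v=\lceil\mathrm{RU}(\theta_ix_i)\rceil_k$ runs through consecutive multiples of $q_{\max(j,k)}$. Let $\phi(v)$ be the supremum of $v-c_ix_i$ over the points of the piece that give $v$.

Keep only the first two and the last two values of $v$. Each defines an option $o$ with level $k_o=k$ and value $v_o=v$. Its score $\phi_o$ is $\phi(v)$ rounded up to a multiple of $g/2^{\lceil\log_2n\rceil}$.

For each $\sigma=\pm1$ and $0\le K\le\kappa$, consider the following linear program. Its variables are $d$ and weights $\lambda_o\ge0$ on the options of level at most $K$. The weights of each term sum to 1.

$$\text{Maximize }\ \sum_o\lambda_o\phi_o-d+2g\ \ \text{ subject to (2), where } M_{\tau,k}=\sum_{o:\,k_o\ge k}\lambda_o(\tau v_o)^+.\tag{3}$$

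The programs with $K=0$ are feasible. Let $\tilde E(\theta,c)$ be the largest optimal value of the feasible programs.

**Theorem 1.** *For every $n$ and $p\ge2$, the number $\tilde E=\tilde E(\theta,c)$ is computable in time $n(B+\log n)^{O(1)}$ and has the following properties.*

*(a) $E(\theta,c)\le\tilde E$.*

*(b) If $c$ is admissible, then $\tilde E\le E^{24g}(\theta,c)$. In fact, for some $x\in D$, adding the products and the summand $24g$ from left to right in a suitable order under RU gives at least $c^\top x+\tilde E$.*

*(c) Let $c_i\in\{0,\theta_i\}$ for all $i$, and put $P=\sum_i\max_{x_i}(\theta_ix_i)^+$. If $P=0$, or if no power of two is within $24ng$ of $P$, then $\tilde E\le E(\theta,c)+24g$.*

Part (b) is a tightness statement in the backward error sense, and it holds for all weights and boxes. Part (c) is the forward statement. When $P$ is comparable to $2^pg$, it excludes only values of $P$ within relative distance $O(n\mu)$ of a power of two.

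The next result shows that some such exclusion is needed unless $\mathsf{P}=\mathsf{NP}$.

**Theorem 2.** *Given the precision and $n$ floats in fixed-point notation, let $U$ be their largest sum over all trees under RU. It is NP-hard to compute a number in $[U,\,U+ng/3]$, even when $n\mu<1$. Computing $U$ exactly is NP-hard already for positive terms.*

On these instances the widening of [1] is about $ng$. For worst-case forward accuracy it is thus optimal up to a constant factor among efficient methods. The extra summand in Theorem 1(b) is what allows an improvement of order $n$ on all instances.

### 4.2 Deep Networks with IBP and Symbolic Methods

Let $g_i$ be the unit of neuron $i$ on its box. The *padded network* gives each neuron $i$ one more input, with weight 1 and range $[-24g_i,24g_i]$.

**IBP.** Interval bound propagation (IBP) assigns $[-\tilde E(-\theta,0),\tilde E(\theta,0)]$ to each inner product and applies ReLUs to the endpoints.

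**Corollary 1.** *This method is practically sound. Suppose also that, for each node, all paths from it to the output have weight products of the same sign. Then the output interval lies within the interval spanned by the actual outputs of the padded network.*

**Symbolic methods.** Consider a deep linear network with exact output $L(x)$. Let $\theta^i$ be the weight vector of neuron $i$. Let $\gamma_i$ be the sum of the weight products over the paths from $i$ to the output, with $\gamma_i=1$ for the output itself. On a box containing the deployed inputs of neuron $i$, put $e_i^\pm=\tilde E(\pm\theta^i,\pm\theta^i)$.

**Corollary 2.** *Every deployed output at $x$ lies in*

$$L(x)+\sum_i\gamma_i\,[-e_i^-,e_i^+].\tag{4}$$

*Each $[-e_i^-,e_i^+]$ lies within the interval spanned by the actual deviations of the padded neuron from $(\theta^i)^\top z$, for $z$ in its box. Suppose the hypothesis of Theorem 1(c) holds for $\pm\theta^i$ at every neuron. Then each end of (4) is within $24\sum_i|\gamma_i|g_i$ of the value obtained from the exact error ranges on these boxes.*

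The boxes come from applying (4) to earlier neurons. This is the counterpart of Proposition 3 of [1], now with a tightness guarantee and no bound on the fan-in.

### 4.3 Putting It Together

Methods such as DeepPoly [16] and CROWN [17] fit a common pattern. They keep linear bounds for each inner product, valid on a box of earlier intervals, and linear relaxations of the ReLUs. They derive new intervals by adding these inequalities with nonnegative multipliers. We call any such method a *substitution verifier*. Using $\tilde E$ for its offsets makes it practically sound, by Theorem 1(a). No other choice of offsets does much better.

**Corollary 3.** *Take any run of a substitution verifier with admissible slopes whose inner product bounds hold for the padded neurons. Replace its offsets by $\tilde E$, keeping all other choices. The new run is practically sound for the original network, and each of its intervals is contained in the old one.*

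For very small $n$, the interval of [1] can be narrower than ours. Intersecting the two, where both apply, keeps all the guarantees.

### 4.4 Underflow and Overflow

**Overflow** is impossible in a format that contains all our floats of magnitude below $2^pg$. Otherwise the verifier reports a possible overflow.

**Underflow** needs no separate treatment if it is gradual, since level 0 includes the subnormal numbers. If results are flushed to zero, take $\eta$ to be the smallest normal number. Every float of this coarser system is zero or normal, so every flushed result lies between its RD and RU. The bounds remain sound, and tightness then refers to the coarser system.

## 5 Numerical Examples

The following examples are worked by hand. The true ranges refer to the executions of Section 3, and $\omega=2^{53}$. The first two intervals in the column for [1] are reported in that paper.

| Sum | $p$ | $g$ | True range | Interval of [1] | Ours lies within |
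|---|---|---|---|---|---|
| $1+1+\omega-\omega$ | 53 | 2 | $[0,4]$ | $[-18,23]$ | $[-4,8]$ |
| 512 ones, $\omega$, $-\omega$ | 53 | 2 | $[0,1024]$ | $[-1548,2573]$ | $[-4,1028]$ |
| 2000 ones | 11 | 1 | $\{2000\}$ | not applicable | $2000\pm2$ |
| 1024 copies of $2^{43}+1$ | 53 | 2 | $\{S\}$ | about $S\pm2048$ | $S\pm5$ |

The first three rows use only that (3) is at most $\sum_i\lceil\theta_ix_i\rceil_\kappa+2g$. In the last row, rounding each term to a multiple of $g$ would give $S\pm1024$. Here the constraints (2) detect that the top level has room for less than one term.

## 6 Conclusions and Limitations

We replaced the order-$n$ slack of practically sound neuron bounds by a constant, and showed that a purely forward guarantee of this quality is NP-hard to obtain.

As for limitations, we have not implemented the method, and the nearly linear running time relies on the ellipsoid method. Apart from Corollary 1, tightness concerns each neuron on its box, so the losses from ReLU relaxation and dependent inputs remain. Tightness also refers to real input boxes and to environments that may round in either direction. If only rounding to nearest is used, the bounds stay sound but need not be tight. Finally, Theorem 2 needs the precision to be part of the input.

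## A Proofs

### A.1 Separating the Signs

**Lemma 1.** *Let $a,b,a',b',H$ be nonnegative floats with $a+a'\le H\le b+b'$. Then some float $f$ satisfies $a-b\le f\le b'-a'$.*

*Proof.* The interval $[a-b,b'-a']$ is nonempty. If it contains 0, we are done. If it is negative, exchange $(a,b)$ with $(a',b')$ and negate $f$. So assume $a>b$, and let $k=\mathrm{lev}(a-b)$.

The floats $a$, $b'$ and $H$ are at least $a-b$, so they are multiples of $q_k$. Hence $H-b'\le b$ gives $H-b'\le\lfloor b\rfloor_k$. Therefore

$$\mathrm{RU}(a-b)=a-\lfloor b\rfloor_k\le a-H+b'\le b'-a'.\qquad\square$$

*Proof of Proposition 1.* If $\mathrm{up}(X)>\mathrm{down}(Y)$, join the two extremal trees. For the converse we use induction on the number of leaves. A single leaf is trivial.

Replace two sibling leaves by their rounded sum. This gives multisets $X',Y'$ with $\mathrm{up}(X')>\mathrm{down}(Y')$. If both leaves belong to the same multiset, then $\mathrm{up}(X)\ge\mathrm{up}(X')$ and $\mathrm{down}(Y)\le\mathrm{down}(Y')$, and we are done. Otherwise let the leaves be $a\in X$ and $b\in Y$.

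*Case $a>b$.* Here $X'$ has $r=\mathrm{RU}(a-b)$ in place of $a$, and $Y'$ lacks $b$. Take a tree attaining $\mathrm{up}(X')$ and put $a$ back in place of $r$. For a node on the path from this leaf to the root, let $w$ and $w'$ be its old and new values. We claim that every float $y<w$ satisfies $y+b<w'$.

At the leaf, $y<r$ implies $y<a-b$. Suppose the claim holds at a node whose sibling has value $s$. Let $y<\mathrm{RU}(w+s)$ be a float, so that $y<w+s$. If $y+b\ge\mathrm{RU}(w'+s)$, then $y>0$, because $w'\ge a>b$. Lemma 1 now gives a float $f$ with $w'-b\le f\le y-s<w$. This contradicts the claim at the node, so the claim holds at its parent.

At the root, take $y=\mathrm{down}(Y')$. We get $\mathrm{down}(Y)\le\mathrm{down}(Y')+b<\mathrm{up}(X)$.

*Case $a\le b$.* Here $Y'$ has $r=\mathrm{RD}(b-a)$ in place of $b$, and $X'$ lacks $a$. Take a tree attaining $\mathrm{down}(Y')$ and put $b$ back in place of $r$. Now we claim that every float $y>w$ satisfies $y+a>w'$.

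At the leaf, $y>r$ implies $y>b-a$. For the step, let $y>\mathrm{RD}(w+s)$, so that $y>w+s\ge0$. If $y+a\le\mathrm{RD}(w'+s)$, Lemma 1 gives a float $f$ with $w<y-s\le f\le w'-a$, a contradiction.

At the root, take $y=\mathrm{up}(X')$. We get $\mathrm{up}(X)\ge\mathrm{up}(X')+a>\mathrm{down}(Y)$. $\square$

### A.2 From Trees to Levels

**Lemma 2.** *Let $s_0,t_1,\dots,t_m$ be floats and let $\rho_0\le s_0$ be real. Put $s_j=\mathrm{RU}(s_{j-1}+t_j)$ and $\rho_j=\rho_{j-1}+\lceil t_j\rceil_{k_j}$. If $|\rho_{j-1}|$ and $|\rho_j|$ exceed $T_{k_j}$ whenever $k_j\ge1$, then $s_j\ge\rho_j$ for all $j$.*

*Proof.* We use induction on $j$. A step with $k_j=0$ is immediate, so let $k=k_j\ge1$.

If $|\rho|>T_k$, the open interval $(\lceil\rho\rceil_k-q_k,\lceil\rho\rceil_k)$ avoids $(-T_k,T_k)$ and contains no multiple of $q_k$. It therefore contains no float. With $\rho=\rho_{j-1}$, this gives $s_{j-1}\ge\lceil\rho_{j-1}\rceil_k$. Hence

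$$s_j>\lceil\rho_{j-1}\rceil_k+\lceil t_j\rceil_k-q_k=\lceil\rho_j\rceil_k-q_k.$$

With $\rho=\rho_j$, the same observation gives $s_j\ge\lceil\rho_j\rceil_k\ge\rho_j$. $\square$

**Lemma 3.** *Let $X$ be a multiset of positive floats and let $H\ge0$ be a float.*

*(i) If $\mathrm{up}(X)>H$, there are levels $k_a$ such that the values $v_a=\lceil a\rceil_{k_a}$ sum to more than $H$.*

*(ii) If $\mathrm{down}(X)<H$, there are levels $k_a$ such that the values $v_a=\lfloor a\rfloor_{k_a}$ sum to less than $H$.*

*In both cases the levels can be chosen so that $T_k<H$ and $T_k+\sum_{k_a\ge k}v_a\le H$ for $1\le k\le\max_ak_a$.*

*Proof.* We may assume that $X$ is nonempty. Suppose a tree on positive floats has value $r$ under RU or under RD, and $\mathrm{lev}(r)\le k$. Then all its additions take place on levels at most $k$. Induction on the tree gives

$$r\le\sum\lceil a\rceil_k\ \text{ under RU},\qquad r\ge\sum\lfloor a\rfloor_k\ \text{ under RD}.\tag{5}$$

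(i) We first show that if a tree has RU value $r$ and $H_0<r$ is a float, then its leaves have an order in which $H_j=\mathrm{RD}(H_{j-1}-a_j)$ ends below zero. This is clear for one leaf.

Otherwise, let the children of the root have values $r_1\ge r_2$, so that $H_0<r_1+r_2$. Put $k=\mathrm{lev}(r_1)$. Subtract the leaves of the second child in any order, reaching $H'$. If $H'<T_k$, then $H'<r_1$. If not, all the values met are multiples of $q_k$, so each step subtracts at least $\lceil a\rceil_k$. By (5), $H'\le H_0-r_2<r_1$. In either case, continue by induction with the first child.

Take such an order for $H_0=H$. While $H_j\ge0$, give $a_j$ the level $k_j=\mathrm{lev}(H_{j-1}-a_j)$. Since $H_{j-1}$ is a multiple of $q_{k_j}$, we have $H_j=H_{j-1}-\lceil a_j\rceil_{k_j}\ge T_{k_j}$. Give level 0 to the remaining terms. The first of them exceeds the last nonnegative $H_j$, so the values sum to more than $H$.

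The levels are nonincreasing. For $1\le k\le\max_ak_a$, the terms of level at least $k$ therefore form a prefix, and its values sum to $H-H_j\le H-T_k$. Also, $T_k\le H-a_1<H$.

(ii) If a tree has RD value $r$ and $H_0>r$ is a float, then its leaves have an order in which $H_j=\mathrm{RU}(H_{j-1}-a_j)$ ends above zero. Again this is clear for one leaf. Otherwise, with $r_1,r_2,k$ as before, we have $H_0>r_1+r_2$. Apply Lemma 2 to the negated leaves of the second child, all on level $k$, with $\rho_0=s_0=H_0$. By (5), every $\rho_j$ is at least $H_0-r_2>r_1\ge T_k$. Thus $H'>r_1$, and induction applies.

For $H_0=H$, all the $H_j$ are then positive. Put $k_j=\mathrm{lev}(H_{j-1}-a_j)$. Then $H_j=H_{j-1}-\lfloor a_j\rfloor_{k_j}$ and $T_{k_j}\le H_j\le T_{k_j+1}$. So the values sum to less than $H$ and the levels are nonincreasing. The remaining claims follow as in (i). $\square$

*Proof of Proposition 2.* Write $U=U(\theta,x)$, and let $y$ be the float preceding $U$. The number $\lfloor y\rfloor_\kappa+g$ is a float above $y$. Hence

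$$\lfloor y\rfloor_k\ge U-g\qquad(k\le\kappa).\tag{6}$$

Let $X$ contain the positive numbers among the $\mathrm{RU}(\theta_ix_i)$, and $Y$ the magnitudes of the negative ones. Zero terms get level 0. Add $y$ to $Y$ if $y>0$, and add $-y$ to $X$ if $y<0$. Attaching $-y$ at the root of a maximizing tree gives a positive result. Thus $\mathrm{up}(X)>\mathrm{down}(Y)$ by Proposition 1.

We now obtain levels from Lemma 3. Let $K$ be the largest level of an original term. Write $W_\pm=M_{\pm1,0}$, counting only the original terms, so that $\sum_iv_i=W_+-W_-$.

*Case $y\ge0$.* Put $H=\mathrm{up}(X)$. This is an intermediate result of an execution, so $0<H<T_{\kappa+1}$. Apply Lemma 3(i) to $X$ and the float preceding $H$. Apply Lemma 3(ii) to $Y$ and $H$. All levels are at most $\kappa$, and with (6) we get

$$W_+>H-g,\qquad W_-+U-g<H,\qquad T_k+M_{\tau,k}\le H\quad(1\le k\le K).$$

So (2) holds with $\sigma=1$ and $d=0$, and $U<W_+-W_-+2g$.

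*Case $y<0$.* Put $H=\mathrm{down}(Y)<T_{\kappa+1}$. Apply Lemma 3(i) to $X$ and $H$. Apply Lemma 3(ii) to $Y$ and the float following $H$, which is at most $\min(H+g,T_{\kappa+1})$. Again all levels are at most $\kappa$, and

$$W_++g-U>H,\qquad W_-<H+g,\qquad T_k+M_{\tau,k}\le H+g\quad(1\le k\le K).$$

Let $\sigma=-1$ and $d=(H-W_-)^+$. Then $H\le W_-+d\le H+g$. The left inequality gives (2). The right one gives $U<W_++g-H\le W_+-W_--d+2g$. $\square$

### A.3 Proof of Theorem 1

**Soundness.** Fix a term, a piece and a level, and let $q$ be the spacing of the values $v$. Except for the first and last value, the points giving $v$ are exactly those with $\theta_ix_i\in(v-q,v]$. So $\phi$ is affine on the interior values. Also, $(\tau v)^+$ is linear on the piece.

Every choice of $x_i$ and $k_i$ is therefore matched by a convex combination of options with the same contribution to each $M_{\tau,k}$ and with score at least $v_i-c_ix_i$. Proposition 2 now gives (a).

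**Rounding the program.** Let $c$ be admissible, and let $(\lambda,d)$ attain $\tilde E$ for some $\sigma$ and $K$. For each option $o$ of term $i$, choose a point $x_o$ that gives the value $v_o$ and satisfies $v_o-c_ix_o>\phi_o-g/n$. Put

$$\Phi=\sum_i\sum_{o\text{ of term }i}\lambda_o(v_o-c_ix_o),\qquad W=M_{\sigma,0}.$$

Initially, $\Phi\ge\tilde E+d-3g$.

To *demote* an option is to keep $x_o$ and $\lambda_o$, set its level to 0, and recompute its value by (1). Demotion from level $k$ lowers the value by less than $q_k$. For $k\ge1$, the *cell* $(\tau,k)$ consists of the options of level $k$ with $\tau v_o>0$. Its *load* is $\sum\lambda_o|v_o|$. Each $M_{\tau,k}$ with $k\ge1$ is a sum of loads.

While the number $N$ of fractional weights exceeds 6, perform one of two steps.

1. If some cell contains one or two options with fractional weight, demote them.
2. Otherwise, seek a nonzero change of the fractional weights that preserves each term's total weight, each load, and $W$. At most $N/2$ terms and $N/3$ cells are involved. This gives at most $5N/6+1<N$ linear equations, so such a change exists. Follow it, in a direction that does not decrease $\Phi$, until some weight reaches 0 or 1.

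Integral weights never change. Hence the process ends, and step 1 occurs at most once per cell. Loads never increase. Since $\sum_{k\le\kappa}q_k<2g$, the demotions lower $\Phi$ by less than $8g$ in total. They lower $W$ by less than $4g$, since only cells with $\tau=1$ can lower it.

At most three terms still have fractional weights. Replace each by a single point on level 0, as follows.

- If the input has constant sign, take the mean $\bar x=\sum_o\lambda_ox_o$. The old mean value and the new value both lie in $[\theta_i\bar x,\theta_i\bar x+g)$, and all values of this term have the same weak sign.
- Otherwise $c_i=\theta_i$, since inputs with $c_i=0$ were fixed. Take an option of positive weight with the largest $(\sigma v_o)^+$, and demote it. The term contributes a number in $[0,g)$ to $\Phi$ both before and after.

Each replacement lowers $\Phi$ and $W$ by less than $g$. We now have a point $x\in D$ and levels $k_i\le K$ for which the quantities (1) satisfy

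$$\sum_iv_i-c^\top x\ge\tilde E+d-14g,\qquad T_k+M_{\tau,k}\le W+d+8g\quad(1\le k\le K).\tag{7}$$

Here $W$ is the new value of $M_{\sigma,0}$.

**Building an execution.** List first the terms with $\sigma v_i>0$ by nondecreasing level, then those with $v_i=0$, and then the rest by nonincreasing level. Consider the sequence $\rho_j$ of Lemma 2 for this order. At both ends of a step of level $k\ge1$, we have $\sigma\rho_j\ge\sigma\rho_0+M_{\sigma,0}-\max_\tau M_{\tau,k}$. Suppose that

$$T_k+M_{\tau,k}<\sigma\rho_0+M_{\sigma,0}\qquad(\tau=\pm1,\ 1\le k\le K).\tag{8}$$

Then, by Lemma 2, the left-to-right RU sum started at any float $s_0\ge\rho_0$ ends at or above $\rho_0+\sum_iv_i$.

If $\sigma=-1$, take $\rho_0=-d-9g$ and $s_0=0$. By (7), condition (8) holds and the result is at least $c^\top x+\tilde E-23g$. This proves (c) in this case. Adding $24g$ at the end proves (b).

If $\sigma=1$, then $d=0$. Take $\rho_0=s_0=24g$, which is a float. Again (8) holds, and the result is at least $c^\top x+\tilde E+10g$. This completes (b).

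**Part (c) for $\sigma=1$.** If $P=0$, then $W=0$. So (7) also holds with $\sigma=-1$, and that case is done. Otherwise we modify the terms so that (8) holds with $\rho_0=s_0=0$.

Suppose some $(\theta_ix_i)^+$ is more than $10g$ below its maximum. Then $c_i=\theta_i$. Move $x_i$ to the maximizing endpoint and give it level 0. This raises $W$ by more than $9g$, raises no load, and lowers $\sum_iv_i-c^\top x$ by less than $g$. So (8) holds.

If there is no such term, then $P-10ng\le W\le P+ng$. For $1\le k\le K$, (7) gives $T_k\le P+9ng$. Since $T_k$ is a power of two, the hypothesis forces $T_k<P-24ng\le W-14ng$.

For each $\tau$, take the largest $k$ in $\{1,\dots,K\}$ with $T_k+M_{\tau,k}\ge W-g$, if there is one. Then $M_{\tau,k}>13ng$, so some term of level at least $k$ has $\tau v_i>13g$. Demote it. By (7) and the choice of $k$, all the numbers $T_j+M_{\tau,j}$ with $1\le j\le K$ are now below the old value of $W-g$. Meanwhile $M_{1,0}$ has dropped by less than $g$. So (8) holds, and $\sum_iv_i$ has dropped by less than $2g$.

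In both situations the execution gives at least $c^\top x+\tilde E-16g$. This proves (c).

**Running time.** Each term has $O(B^2)$ options. Their values and scores are dyadic numbers of $O(B+\log n)$ bits. By linear programming duality, the value of (3) is the infimum of

$$2g+\sum_{\tau,k}\pi_{\tau,k}(g-T_k)+\sum_i\max_{o\text{ of term }i}\Big[\phi_o+\sum_{\tau,k}\pi_{\tau,k}\big((\sigma v_o)^+-\mathbf 1_{k_o\ge k}(\tau v_o)^+\big)\Big]$$

over $\pi\ge0$, with $\sum\pi_{\tau,k}\le1$ if $\sigma=-1$. The infimum is $-\infty$ exactly when (3) is infeasible.

The epigraph of this function is a polyhedron in dimension $2K+1=O(B)$. Each defining inequality has encoding length $(B+\log n)^{O(1)}$, and one pass over the options gives a separation oracle. The ellipsoid method optimizes exactly over such a polyhedron, or detects unboundedness, with work and oracle calls polynomial in the dimension and this encoding length [18, Theorem 6.4.9]. There are $O(B)$ programs, which gives the stated time. $\square$

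### A.4 Proofs of the Corollaries

*Corollary 1.* Soundness follows from Theorem 1(a) by induction over the network.

For the second claim, ignore edges of weight zero and nodes with no path to the output. Label each node by the sign of its paths to the output. We construct an execution of the padded network in which every positive node is at or above its computed upper bound, and every negative node is at or below its lower bound.

For the network inputs, choose the appropriate endpoints. At a positive neuron, inputs with positive weight are positive nodes, and those with negative weight are negative nodes. By induction, each product is at least its maximum over the box. Theorem 1(b) and monotonicity give an execution that reaches the upper bound. Negative neurons are symmetric, and ReLU is monotone. Reversing all labels treats the lower end of the output. $\square$

*Corollary 2.* Write each deployed neuron as the exact inner product of its deployed inputs plus an error $e_i$. By linearity, the output is $L(x)+\sum_i\gamma_ie_i$. The three claims now follow from parts (a), (b) and (c) of Theorem 1. $\square$

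*Corollary 3.* An old upper offset is at least $E^{24g}(\theta,c)$, hence at least $\tilde E(\theta,c)$ by Theorem 1(b). Lower offsets are symmetric. The multipliers are nonnegative, so each new interval lies in the old one. By induction over the network and Theorem 1(a), the new intervals are sound. In particular, the retained boxes and ReLU relaxations stay valid. $\square$

## B Proof of Theorem 2

We reduce from Exact Cover, which is NP-complete [19]. Given nonempty sets $A_1,\dots,A_m\subseteq\{1,\dots,e\}$, it asks whether some subfamily partitions $\{1,\dots,e\}$. We first build positive floats $X$ and a power of two $H$ such that $\mathrm{up}(X)>H$ if and only if a cover exists.

### B.1 Construction

Let $J=2e-1$, and let $Q=2^t$ be the least power of two above $\max(m,6J)$. Put

$$K=t(J+1),\qquad G=2^K=Q^{J+1},\qquad p=2K+10t,\qquad\eta=1,\qquad H=T_{K+1}=2^pG.$$

Let $r_i=\sum_{a\in A_i}Q^{2a-1}$ and $R=\sum_{a=1}^eQ^{2a-1}$. The $r_i$ add without carries in base $Q$. So exact covers are the subfamilies with $\sum r_i=R$.

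For $0\le b\le J$, let $R_b$ be digit $b$ of $R$, which is 1 for odd $b$ and 0 for even $b$. Put $n_b=Q-1-R_b$ and $s_b=(Q-3)^b\,2^p/Q^2$.

Every term of $X$ has the form $w-r$. Its *weight* $w$ is a positive multiple of $G$, and its *residue* satisfies $0\le r<G$.

| Terms | Weight of each | Residue of each |
|---|---|---|
| one *set term* for each $A_i$ | $Gr_i$ | $r_i$ |
| a group $C_b$ of $n_b$ terms | $s_b$ | $Q^b+(Q-1)Q^{b-1}$ |
| a group $F_b$ | at most $s_b/(2Q)$ | $Q^b+Q^{b-1}$ |
| one *seed* | see below | $0$ |

For $b=0$, the part containing $Q^{b-1}$ is omitted. Let $\Lambda_b$ consist of the seed, $C_0,\dots,C_b$ and $F_0,\dots,F_{b-1}$. Choose the weight of the seed and the total weight of each $F_b$ so that

$$w(\Lambda_b)=2^pQ^b+G-GR\quad(0\le b\le J),\qquad w(X)=H+G.$$

We have $w(C_b)<2^pQ^{b-1}$. Both $GR$ and the total weight of the set terms are below $G^2\le s_0/2$. So the seed has weight in $(0,2^p)$, and $w(F_b)\in(0,2^pQ^{b+1})$. All these weights, and the caps $s_b/(2Q)$, are multiples of $G$.

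Since $(1-3/Q)^b\ge1/2$, at most $4Q^4+1$ terms suffice for $F_b$. Hence $3|X|<Q^6$, and the construction takes polynomial time. For $b\ge1$, the terms of $C_b$ and $F_b$ are multiples of $Q^{b-1}$ below $2^pQ^{b-1}$. All other terms are integers below $2^p$. So every term is a float.

On a level $k\le K$, a term has value $\lceil w-r\rceil_k=w-\lfloor r\rfloor_k$. We call $\lfloor r\rfloor_k$ its *loss*.

### B.2 A Cover Gives a Large Sum

Put the seed and the set terms of the cover on level 0. Put $C_b$ on level $tb$, $F_b$ on level $tb+1$, and the other set terms on level $tJ+1$. The total loss is $R+\sum_bn_bQ^b=G-1$.

For $k=tb+1$, the terms below level $k$ have weight $w(\Lambda_b)+GR=T_k+G$. For $tb+1<k\le t(b+1)$ with $b<J$, they have weight

$$w(\Lambda_{b+1})-w(C_{b+1})+GR\ge2^{p-1}Q^{b+1}+G\ge T_k+G.$$

So, for $1\le k\le tJ+1$, the values below level $k$ sum to more than $T_k$. Order the terms by nondecreasing level. Lemma 2, started at 0, gives $\mathrm{up}(X)\ge H+1$.

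### B.3 A Large Sum Gives a Cover

Let $\mathrm{up}(X)>H$, and take the levels of Lemma 3(i). They are at most $K$, and the total loss is below $G$.

Call a term *low at $b$* if its level is at most $tb$. By Lemma 3(i), the values of these terms sum to more than $T_{tb+1}=2^pQ^b$. Their weights are multiples of $G$, so

$$\text{the terms low at }b\text{ have weight at least }w(\Lambda_b)+GR.\tag{9}$$

A term that is low at $b$ loses all digits of its residue from position $b$ upward. Let $N_b$ be the sum of digit $b$ over the residues of the non-set terms that are low at $b$. Let $Z$ be the total loss of the set terms. Then

$$Z+\sum_bN_bQ^b<G.\tag{10}$$

An *intruder* at $b$ is a non-set term outside $\Lambda_b$ that is low at $b$. Call $b$ *clean* if it has no intruders. If $b$ is clean, (9) shows that the set terms low at $b$ have residues summing to at least $R$. Since there are no carries,

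$$Z\ge\sum_{j\ge b}R_jQ^j.\tag{11}$$

Next, suppose the intruders at $b$ are exactly $y$ terms of $C_{b+1}$ and $f$ terms of $F_b\cup F_{b+1}$. Groups with index $J+1$ are empty. Let $\ell$ terms of $C_b$ fail to be low at $b$. Terms of $F_b\cup F_{b+1}$ weigh at most $s_b/2$ each, and all set terms together weigh less than $s_b/2$. So (9) gives $\ell<y(Q-3)+(f+1)/2$. Hence

$$N_b\ge n_b-\ell+y(Q-1)+f>n_b+2y+(f-1)/2.\tag{12}$$

Thus $N_b\ge n_b$ if $y=f=0$. We have $N_b\ge n_b+1$ if $y+f>0$, and $N_b\ge n_b+2$ if $y>0$.

Suppose some position is not clean, and let $b$ be the largest. Its intruders lie in $C_{b+1}\cup F_b$. By (11) and (12), the positions above $b$ contribute at least $G-Q^{b+1}$ to (10). Therefore $N_b\le Q-1$. With (12), this forces $R_b=1$, $y=0$ and $N_b=Q-1$. So $b$ is odd, and $G-Q^b$ of the left side of (10) is accounted for.

If $b-1$ is clean, (11) supplies a further $Q^b$. Otherwise the intruders at $b-1$ lie in $C_b\cup F_{b-1}\cup F_b$. Then (12) gives $N_{b-1}\ge n_{b-1}+1=Q$, which also supplies $Q^b$. Both cases contradict (10).

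Every position is therefore clean, and $\sum_bN_bQ^b\ge G-1-R$. By (10), $Z\le R$. The set terms on level 0 lose their whole residues, and these sum to at least $R$. So they sum to exactly $R$ and form an exact cover. This proves hardness for positive terms.

### B.4 The Gap

Append $2|X|$ copies of $-G$, so that $n=3|X|$. Then $n\mu<Q^{-4}$ and $H<S<(1+\mu)^nS<2H$. So the rule of Section 3 gives $g=2G$.

If a cover exists, first compute $\mathrm{up}(X)>H$. Adding $-G$ under RU leaves any float above $H$ unchanged. Hence $U>H$.

If no cover exists, let $h=H-2|X|G=H-ng/3$, which is a positive float. Let $Y$ consist of $h$ and the $2|X|$ copies of $G$. Then $\mathrm{up}(X)\le H=\mathrm{down}(Y)$. By Proposition 1, no tree on $X\cup(-Y)$ is positive, so $U\le h$.

Any number in $[U,U+ng/3]$ therefore exceeds $H$ if and only if a cover exists. $\square$
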